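# Optimal Private Stochastic Convex Optimization with $n$ Gradients for Every Positive Hölder Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study differentially private stochastic convex optimization for losses whose gradient is $\alpha$-Hölder continuous. Wang, Lei, Ying and Zhang obtained the optimal excess population risk, up to logarithmic factors, with $O(n^{\frac{2-\alpha}{1+\alpha}}+n)$ gradient evaluations. This is linear only when $\alpha\ge 1/2$. We show that there is no positive threshold. For every $\alpha\in(0,1]$ and in every dimension, one pass with at most $n$ gradient evaluations gives $(\epsilon,\delta)$-differential privacy and excess risk $O\big(\frac1{\sqrt n}+\frac{\sqrt{d\log(1/\delta)}}{n\epsilon}\big)$, with no logarithmic loss. The same budget gives the optimal rate $O\big(\frac1{\sqrt n}+\frac d{n\epsilon}\big)$ under pure differential privacy. Both bounds hold with high probability and extend to unbounded domains when the norm of the minimizer is unknown. The constants grow like $\alpha^{-3}$, and the endpoint $\alpha=0$ is not covered.

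## 1 Introduction

One pass of stochastic gradient descent (SGD) over $n$ samples minimizes a convex risk to the best statistical accuracy. A basic question in private learning is when this budget still suffices under differential privacy (DP).

Let $S=(z_1,\dots,z_n)$ be drawn i.i.d. from an unknown distribution, let $\ell(\cdot,z)$ be a convex loss, and put $\mathcal R(w)=\mathbb E_z\ell(w,z)$. Stochastic convex optimization asks for a point $w$ of a convex set $\mathcal W\subseteq\mathbb R^d$ with small excess risk $\mathcal R(w)-\inf_{\mathcal W}\mathcal R$. For Lipschitz losses on bounded domains, the optimal rates under $(\epsilon,\delta)$-DP (in the usual range of $\delta$) and under $\epsilon$-DP are
$$\frac1{\sqrt n}+\frac{\sqrt{d\log(1/\delta)}}{n\epsilon}\qquad\text{and}\qquad\frac1{\sqrt n}+\frac d{n\epsilon},\tag{1}$$
respectively [2, 3, 22]. The lower bounds use linear losses, so smoothness does not improve these rates.

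Smoothness has, however, determined the known cost of reaching them. Feldman, Koren and Talwar [7] attain the first rate with $O(n)$ gradients for smooth losses. Zhang, Tran and Cutkosky [26] and Choquette-Choo, Ganesh and Thakurta [5] give other one-pass methods for smooth losses, with logarithmic overhead. For general Lipschitz losses, subquadratic algorithms appear in [1, 11]. Carmon et al. [4] reach the first rate up to logarithms with $\tilde O(n+\min\{(nd)^{2/3},n^{4/3}\})$ gradients for constant $\epsilon$. Menart and Nikolov [17] prove that, for such losses, methods that privatize each minibatch separately can require superlinearly many gradients.

Wang, Lei, Ying and Zhang [24] studied the intermediate class of $\alpha$-Hölder smooth losses. It contains $|y-\langle w,x\rangle|^{1+\alpha}$ and $(1-y\langle w,x\rangle)_+^{1+\alpha}$ for bounded data. Their main theorem gives the first rate in (1), up to logarithms, with $O(n^{\frac{2-\alpha}{1+\alpha}}+n)$ gradients; see [25] for low-noise refinements. On $\mathbb R^d$ they obtain a polynomially slower rate by output perturbation, and they ask whether gradient perturbation can be analyzed there.

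We improve that theorem in three ways.

1. Every $\alpha>0$ permits at most $n$ gradient evaluations, and the risk has no extra logarithmic factor.
2. The same holds for pure privacy, at the second rate in (1).
3. Both results extend to arbitrary closed convex domains, with the same dependence on $n,d,\epsilon,\delta$.

The main idea is to write the iterate as a sum of noisy damped oscillators with frequencies proportional to $1,2,4,\dots$, and to keep the individual oscillators hidden. Any change in the gradient input can then be reproduced exactly by shifting the driving noise. One record requires a small shift, which proves privacy. All sampling errors together require a shift about $\sqrt n$ times larger, which reduces utility to a tail bound for an exact Langevin process. We obtain that tail bound from a dimension-free entropy estimate.

Several ingredients come from earlier work. Noise spread over dyadic time scales goes back to the tree mechanism [6], which was combined with gradient differences and momentum in [5, 26]. Our gradient estimator is a randomized form of the dyadic variance reduction in [1], in the spirit of multilevel Monte Carlo [9]. The Gibbs measure we track is the population version of the regularized exponential mechanism [10]. The entropy estimate adapts the Brenier-map argument of Lu [16] and Li and Lu [14], and transporting time and space together is an idea of Serre [21]. The passage to pure privacy combines purification [15] with localization [7].

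| Reference | Loss | Privacy | Excess risk | Gradients | Domain |
|---|---|---|---|---|---|
| [7] | smooth | approximate | optimal | $O(n)$ | bounded |
| [4] | Lipschitz | approximate | optimal up to logs | $\tilde O(n+\min\{(nd)^{2/3},n^{4/3}\})$ | bounded |
| [24] | $\alpha\in[0,1]$ | approximate | optimal up to logs | $O(n^{\frac{2-\alpha}{1+\alpha}}+n)$ | bounded |
| [24] | $\alpha\in[0,1]$ | approximate | $\tilde O(n^{-\frac1{3+\alpha}}+\sqrt d\,n^{-\frac2{3+\alpha}})$ | $O(n^{\frac{6-3\alpha-\alpha^2}{(1+\alpha)(3+\alpha)}}+n)$ | $\mathbb R^d$ |
| Theorems 4–6 | $\alpha\in(0,1]$ | approximate or pure | optimal | $\le n$ | bounded |
| Theorem 7 | $\alpha\in(0,1]$ | approximate or pure | optimal in $n,d,\epsilon,\delta$ | $\le n$ | arbitrary |

*Table 1. Comparison of private algorithms. Displayed formulas take $\epsilon$ constant.*

**Organization of the paper.** Section 2 describes the algorithms and states the results. Section 3 proves them, and Section 4 concludes.

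## 2 Problem Formulation and Main Results

### 2.1 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\mathcal B(c,r)$ for a closed ball, and $\mathrm{KL}$ for relative entropy. The letter $C$ denotes universal constants that may change from line to line.

The set $\mathcal W$ is closed and convex, and contains $0$. Each $\ell(\cdot,z)$ is convex and differentiable on $\mathbb R^d$, and $\mathcal R(0)$ is finite. For known $\alpha\in(0,1]$, $L$ and $M$, we assume
$$\|\nabla\ell(w,z)-\nabla\ell(w',z)\|\le L\|w-w'\|^\alpha,\qquad\|\nabla\ell(0,z)\|\le M$$
for all $w,w'\in\mathbb R^d$ and all $z$. The condition is imposed on $\mathbb R^d$ because our queries may leave $\mathcal W$.

**Definition 1.** Two datasets are neighbors if they differ in one record. An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\mathbb P(\mathcal A(S)\in E)\le e^\epsilon\mathbb P(\mathcal A(S')\in E)+\delta$ for all neighbors $S,S'$ and all events $E$. The case $\delta=0$ is pure, or $\epsilon$-DP. The algorithm is $(\lambda,\rho)$-RDP if the Rényi divergence satisfies $D_\lambda(\mathcal A(S)\|\mathcal A(S'))\le\rho$ for all neighbors.

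**Lemma 1** ([18]). *Let $\lambda>1$. If $D_\lambda(P\|P')\le\rho$, then $P(E)\le(e^\rho P'(E))^{1-1/\lambda}$ for every event $E$. Moreover, $(\lambda,\rho)$-RDP implies $(\rho+\frac{\log(1/\delta)}{\lambda-1},\delta)$-DP.*

The next lemma is the continuous-time Gaussian mechanism. Its standard proof is in the Appendix.

**Lemma 2.** *Let $B$ be a Brownian motion on $[0,T]$, and let $h$ be progressively measurable with $\|h\|_{L^2[0,T]}\le r$ almost surely. Then $D_\lambda\big(B+\int_0^\cdot h\,\big\|\,B\big)\le\lambda r^2/2$ for all $\lambda>1$.*

Throughout, $\epsilon\in(0,1]$, the failure probability is $\gamma\in(0,1)$, and $\iota=\log(8/\gamma)$.

### 2.2 Main Results

#### 2.2.1 An Entropy Bound for Langevin Dynamics

Let $\Omega\succeq\omega_0I$ be a diagonal $m\times m$ matrix, with $\omega_0\ge1$. Let $U$ be smooth with bounded Hessian, and suppose that $U(q)-\frac12\|\Omega q\|^2$ is convex. The process
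$$dq=p\,dt,\qquad dp=-(\nabla U(q)+2\Omega p)\,dt+2\Omega^{1/2}dB\tag{2}$$
has invariant law $\pi\propto e^{-U(q)-\|p\|^2/2}$. Let $P$ be its stationary path law on $[0,1]$.

**Theorem 3.** *There is a universal $C_0\ge1$ such that every path law $Q$, with time marginals $Q_t$, satisfies*
$$\int_0^1\chi(t)\,\mathrm{KL}(Q_t\|\pi)\,dt\le4+\frac{C_0}{\omega_0}\mathrm{KL}(Q\|P),\qquad\chi(t)=30t^2(1-t)^2.$$

**Remark 1.** The estimates in [14, 16] concern scalar friction. Here the frictions may have very different sizes. The bound depends neither on the largest friction nor on $m$, so using many oscillators costs no logarithm.

#### 2.2.2 Private Optimization with Correlated Gradient Perturbation

Suppose that $\mathcal W\subseteq\mathcal B(0,R)$. Put $G=M+LR^\alpha$, and let $w^*$ minimize $\mathcal R$ on $\mathcal W$. Replacing $\ell(w,z)$ by $\ell(Rw,z)/(GR)$, we describe and analyze the algorithm in the normalization
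$$R=1,\qquad M+L=1.$$

Let $\mu\in(0,1]$ be a privacy parameter. The universal constants $\omega_0,C_1,C_2\ge1$ are fixed, in this order, in the proofs. Set
$$D=d+\iota+n\mu^2\iota,\qquad\sigma=D^{-1/2},\qquad\Gamma=\sum_{k\ge0}(k+1)^22^{-\alpha k}\le16\alpha^{-3},$$
$$\beta=\frac{n\mu}{C_2\sigma\Gamma},\qquad J=\Big\lceil\frac3\alpha\log_2(2n)\Big\rceil,\qquad\omega_j=2^j\omega_0,\qquad a_j=\frac\sigma{j+1}\quad(0\le j\le J).$$
Let $T$ be the least positive integer with $4^{T-1}\ge\beta$. We count time in *phases*, backward from the end. Phase $i\in\{0,\dots,T-1\}$ is $[T-1-i,T-i)$, and its inverse temperature is $\beta_i=4^{-i}\beta$. The phase containing $t$ is $i(t)$.

A *cell* of level $k\in\{0,\dots,J\}$ is a half-open dyadic interval $I\subseteq[0,T)$ of length $2^{-k}$. Its left endpoint is $t_I$ and its parent is $I^+$. The level-$J$ cell containing $t$ is $I_t$. For a cell of level $k$ in phase $i$, define
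$$\varrho_I=C_1\sqrt{(i+1)(k+1)},\qquad c_I=\varrho_I2^{-\alpha k},\qquad b_I=\frac{n2^{-i}|I|(k+1)^22^{-\alpha k}}{16\Gamma}.$$
For level $J$, also define $b_I'=n2^{-i}|I|(J+1)^3/8\le n$. Then
$$\sum_Ib_I\le n/8,\qquad\sum_Ib'_I\le n(J+1)^3/4.\tag{3}$$

Given a path $x$, put
$$\Delta_I(z)=\begin{cases}\nabla\ell(x(t_I),z),&k=0,\\ \nabla\ell(x(t_I),z)-\nabla\ell(x(t_{I^+}),z),&k\ge1.\end{cases}$$
Let $\bar\Delta_I(z)$ be its projection onto $\mathcal B(0,c_I)$, that is, its clipped value.

The constraint enters through the convex penalty
$$F_{\mathcal W}(x)=\min_y\Big\{\mathrm{dist}(y,\mathcal W)+\frac n2\|x-y\|^2\Big\},\qquad\nabla F_{\mathcal W}(x)=\frac{x-\mathrm{Proj}_{\mathcal W}x}{\max\{\mathrm{dist}(x,\mathcal W),1/n\}}.$$
It vanishes on $\mathcal W$ and is at least $\mathrm{dist}(x,\mathcal W)-1/n$. Its gradient is $n$-Lipschitz and has norm at most $1$.

> **Algorithm 1 (DP-Oscillators).**
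>
> 1. Draw independent $N_I\sim\mathrm{Bin}(n,b_I/n)$ for all cells, and $N_I'\sim\mathrm{Bin}(n,b_I'/n)$ for the level-$J$ cells.
> 2. If $\sum_IN_I>n/2$, return $0$. Otherwise give the cells disjoint batches $S_I$ of $N_I$ records, taken in index order.
> 3. Draw independent $q_j(0)\sim\mathcal N(0,\omega_j^{-2}I_d)$ and $p_j(0)\sim\mathcal N(0,I_d)$.
> 4. With independent Brownian motions $B_j$, solve on $[0,T]$
> $$dq_j=p_j\,dt,\qquad dp_j=-(\omega_j^2q_j+2\omega_jp_j+a_jg(t))\,dt+2\sqrt{\omega_j}\,dB_j,\qquad x=\sum_{j=0}^Ja_jq_j,\tag{4}$$
> where
> $$g(t)=\beta_{i(t)}\Big[\sum_{I\ni t}\frac1{b_I}\sum_{z\in S_I}\bar\Delta_I(z)+\frac{N'_{I_t}}{b'_{I_t}}\nabla F_{\mathcal W}(x(t_{I_t}))\Big].$$
> 5. Return $w_{\rm priv}=\mathrm{Proj}_{\mathcal W}x(T)$.

The force $g$ is piecewise constant and depends only on the past. Between its changes, (4) is linear with an explicit Gaussian transition. The algorithm can therefore be run exactly, assuming real arithmetic and exact random sampling.

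**Theorem 4 (Privacy guarantee and cost).** *Algorithm 1 is $(\lambda,\lambda\mu^2/2)$-RDP for every $\lambda>1$, even if the whole path $x$ is released. It makes one pass and evaluates at most $n$ gradients. In expectation it queries $\tilde O(n^{1/(1+\alpha)})$ distinct points, and uses $\tilde O(n)$ projections and $\tilde O(nd)$ other operations. Here $\tilde O$ hides powers of $\alpha^{-1}\log(8nd/\gamma)$.*

**Theorem 5 (Utility guarantee).** *With probability at least $1-\gamma$ over the sample and the algorithm,*
$$\mathcal R(w_{\rm priv})-\mathcal R(w^*)\le\frac{CGR}{\alpha^3}\Big(\sqrt{\frac\iota n}+\frac{\sqrt{d+\iota}}{n\mu}\Big).$$
*In particular, for $\delta\in(0,1)$, the choice $\mu=\epsilon/(2\sqrt{\log(e/\delta)})$ gives $(\epsilon,\delta)$-DP and excess risk at most*
$$\frac{CGR}{\alpha^3}\Big(\sqrt{\frac\iota n}+\frac{\sqrt{(d+\iota)\log(e/\delta)}}{n\epsilon}\Big).$$

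**Remark 2.** With $\alpha,M,L,R$ fixed, the bound in [24, Theorem 12] has order
$$\sqrt{\frac{\log n\,\log(n/\gamma)\log(1/\gamma)}n}+\frac{\sqrt{d\log(1/\delta)\log(1/\gamma)}}{n\epsilon}.$$
Theorem 5 removes the logarithms of $n$, and replaces the product $d\log(1/\gamma)$ by a sum. As an example of the computational gain, take $\alpha=1/5$, $d=n$ and constant $\epsilon$. The gradient bounds of [24] and [4] are then $O(n^{3/2})$ and $\tilde O(n^{4/3})$, and ours is $n$.

#### 2.2.3 Pure Differential Privacy

Keep the assumption $\mathcal W\subseteq\mathcal B(0,R)$. For $1\le s\le s^*=\lfloor\sqrt{n/2}\rfloor$, set
$$r_s=2^{1-s}R,\quad n_s=\Big\lfloor\frac n{2s^2}\Big\rfloor,\quad\gamma_s=\frac{\gamma}{2^{s+1}},\quad\eta_s=\frac{3^{-d}\gamma_s}{1-\gamma_s},\quad\mu_s=\frac\epsilon{\sqrt{8\log(1/\eta_s)}}.$$

> **Algorithm 2 (DP-Oscillators-Pure).** Set $w_1=0$. For $s=1,\dots,s^*$:
>
> 1. Run Algorithm 1 on $\mathcal W\cap\mathcal B(w_s,r_s)$, with origin $w_s$, with $G$ in place of $M$, with parameters $\mu_s,\gamma_s$, and with $n_s$ fresh records. Call its output $v_s$.
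> 2. With probability $1-\gamma_s$, draw $u_s$ uniformly from $\mathcal B(v_s,r_s/2)$. Otherwise draw it uniformly from $\mathcal B(w_s,3r_s/2)$.
> 3. Set $w_{s+1}=\mathrm{Proj}_{\mathcal W}u_s$.
>
> Return $w_{s^*+1}$.

**Theorem 6 (Pure privacy and utility).** *Algorithm 2 is $\epsilon$-DP, makes one pass, and evaluates at most $n$ gradients. With probability at least $1-\gamma$, its excess risk is at most*
$$\frac{CGR}{\alpha^3}\Big(\sqrt{\frac\iota n}+\frac{d+\iota}{n\epsilon}\Big).$$

**Remark 3.** Lin et al. [15] purify the output of DP-SGD and reach the pure rate for the empirical risk up to logarithms. Algorithm 2 purifies only at a resolution comparable to the current radius. This avoids a logarithm of the target accuracy.

#### 2.2.4 Unbounded Domains

For $\delta\in[0,1)$, with $\log(e/0)=\infty$, define
$$\mathcal E(n,\gamma)=\sqrt{\frac\iota n}+\frac{\sqrt{(d+\iota)\min\{d+\iota,\log(e/\delta)\}}}{n\epsilon}.$$

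**Theorem 7 (Arbitrary domain).** *For every closed convex $\mathcal W\ni0$, there is a one-pass $(\epsilon,\delta)$-DP algorithm with at most $n$ gradient evaluations and the following guarantee. With probability at least $1-\gamma$, simultaneously for all $u\in\mathcal W$,*
$$\mathcal R(w_{\rm priv})-\mathcal R(u)\le\frac C{\alpha^3}(M+LR_u^\alpha)\,R_u\log^3(R_u)\,\mathcal E(n,\gamma),\qquad R_u=2+\|u\|.$$

**Remark 4.** On $\mathbb R^d$, this improves the powers $n^{-1/(3+\alpha)}$ and $n^{-2/(3+\alpha)}$ in [24, Theorem 9] to $n^{-1/2}$ and $n^{-1}$. It answers the question in [24] for our form of gradient perturbation, followed by a private choice of radius. It does not analyze their noisy SGD.

## 3 Proofs of Main Results

We use the chain rule and the data-processing inequality for $\mathrm{KL}$. We also use the variational inequality
$$\int f\,d\rho-\log\int e^fd\pi\le\mathrm{KL}(\rho\|\pi).\tag{5}$$
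On Euclidean space, the supremum of its left side over $f\in C_c^\infty$ equals its right side. Four further known results are needed.

**Lemma 8** (Pinelis [20]). *Let a Hilbert-space martingale start at $0$, have increments of norm at most $a$, and have total conditional variance at most $v$. The norm of its final value exceeds $r$ with probability at most $2\exp(-r^2/(2v+2ar/3))$.*

**Lemma 9** (Girsanov under finite entropy [8, 13]). *If $B$ is a Brownian motion under $P$ and $\mathrm{KL}(Q\|P)<\infty$, there is an adapted $h$ such that $B-\int h$ is a Brownian motion under $Q$ and $\mathbb E_Q\int\|h\|^2dt\le2\,\mathrm{KL}(Q\|P)$.*

**Lemma 10** (Nelson [19]). *Let $\mathsf N=\mathcal N(0,I_m)$, and let $\mathsf P_s$ be the semigroup generated by $\mathcal L=2\,\mathrm{tr}(\Omega\nabla_p^2)-2\langle\Omega p,\nabla_p\rangle$. If $e^{4\omega_0s}\ge2$, then $\|\mathsf P_sf\|_{L^2(\mathsf N)}\le\|f\|_{L^{3/2}(\mathsf N)}$.*

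**Lemma 11** (Brenier, McCann; see [23, Chapters 2 and 4]). *Let $f_0,f_1$ be probability densities with finite second moments, with $f_1$ supported in a compact convex set. There is a convex function $\psi$ on the whole space, with gradients in that set, such that $\nabla\psi$ transports $f_0$ to $f_1$. Its Alexandrov Hessian satisfies $f_0=f_1(\nabla\psi)\det\nabla^2\psi$, $f_0$-almost everywhere.*

### 3.1 Proof of the Entropy Bound

*Proof of Theorem 3.* Assume $\mathcal K=\mathrm{KL}(Q\|P)<\infty$. All expectations are under $Q$. Since $\mathrm{KL}(Q_t\|\pi)\le\mathcal K$ and $\pi$ has Gaussian tails, (5) shows that $q_t$ and $p_t$ have uniformly bounded second moments.

Let $\nu_t$ be the density of $q_t$, let $\nu\propto e^{-U}$, and let $\rho_{t,q}$ be the law of $p_t$ given $q_t=q$. Then
$$\mathrm{KL}(Q_t\|\pi)=\mathrm{KL}(\nu_t\|\nu)+\mathcal H(t),\qquad\mathcal H(t)=\mathbb E\,\mathrm{KL}(\rho_{t,q_t}\|\mathsf N).$$

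**Step 1: the momentum term.** Let $h$ be the drift given by Lemma 9, and put $\mathcal G=\partial_t+\langle p,\nabla_q\rangle-\langle\nabla U,\nabla_p\rangle$. For $\phi\in C_c^\infty((0,1)\times\mathbb R^{2m})$, Itô's formula gives
$$\mathbb E\int_0^1\big[\mathcal G\phi+\mathcal L\phi+2\langle h,\Omega^{1/2}\nabla_p\phi\rangle\big]dt=0.$$
The law $P$ is invariant under $(q_t,p_t)_t\mapsto(q_{1-t},-p_{1-t})_t$; see [12, Section 2.2]. Following Föllmer [8], apply the same argument to the reversal of $Q$. This yields the same identity with $-\mathcal G$ in place of $\mathcal G$, and with a process $h'$ satisfying $\mathbb E\int\|h'\|^2\le2\mathcal K$. Averaging the two identities gives
$$\mathbb E\int_0^1\big[\mathcal L\phi+\langle\zeta,\Omega^{1/2}\nabla_p\phi\rangle\big]dt=0,\qquad\mathbb E\int_0^1\|\zeta\|^2dt\le8\mathcal K,$$
where $\zeta(t,q,p)=\mathbb E[h_t+h_t'\mid q_t=q,p_t=p]$.

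Take $\phi=\phi_1(t,q)\varphi(p)$, with $\varphi$ in a countable dense family of test functions. For almost every $(t,q)$, the law $\rho=\rho_{t,q}$ has finite relative entropy and second moment, and it satisfies
$$\int\big[\mathcal L\varphi+\langle\zeta,\Omega^{1/2}\nabla\varphi\rangle\big]d\rho=0.$$
By a cutoff, this holds for all smooth bounded $\varphi$ with bounded first and second derivatives.

For $f\in C_c^\infty$, apply it to $\varphi_s=\log\mathsf P_se^f$. Since $\partial_s\varphi_s=\mathcal L\varphi_s+2\|\Omega^{1/2}\nabla\varphi_s\|^2$, completing the square gives
$$\frac d{ds}\int\varphi_s\,d\rho\ge-\frac18\int\|\zeta\|^2d\rho.$$
Integrate up to $s=1/\omega_0$. Then use (5) for $2\varphi_s$, followed by Lemma 10:
$$\int f\,d\rho\le\frac12\mathrm{KL}(\rho\|\mathsf N)+\frac23\log\int e^{3f/2}d\mathsf N+\frac1{8\omega_0}\int\|\zeta\|^2d\rho.$$
Taking the supremum over $f$ gives $(\frac23-\frac12)\mathrm{KL}(\rho\|\mathsf N)\le\frac1{8\omega_0}\int\|\zeta\|^2d\rho$. Therefore
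$$\int_0^1\mathcal H(t)\,dt\le6\mathcal K/\omega_0.\tag{6}$$

**Step 2: the position term.** The probability density $\chi$ satisfies
$$\chi\le2,\qquad\dot\chi^2/\chi\le120,\qquad\int|\dot\chi|\le4,\qquad\int\chi\log\chi\ge0.$$
Draw an independent time $\tau$ with density $\chi$, and write $(q,p)=(q_\tau,p_\tau)$. Choose a ball $O$ with $\nu(O)\ge1/e$. Let $\nabla\psi$ be the map of Lemma 11 from $\chi(t)\nu_t(q)$ to $\mathrm{Unif}[0,1]\otimes\nu(\cdot\mid O)$. At $(\tau,q)$, write
$$y=\nabla_q\psi,\qquad u=q-y,\qquad\Psi=\nabla^2\psi,\qquad\hat p=(1,p).$$
The Jacobian identity reads
$$\log\det\Psi=\log\chi(\tau)+\log\frac{\nu_\tau(q)}{\nu(q)}-U(q)+U(y)+\log\nu(O).\tag{7}$$

Replace $\psi$ temporarily by a mollification. It is convex, and all its derivatives of positive order are bounded. The process $\Xi_t=\langle p_t,q_t-\nabla_q\psi\rangle-\partial_t\psi$ is affine in $p_t$, so
$$d\Xi=(\|p\|^2-\hat p^\top\Psi\hat p)\,dt+\langle u,dp\rangle.$$
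Integrate $d(\chi\Xi)$ over $[0,1]$ and take expectations. The boundary terms vanish, and the stochastic integral is a square-integrable martingale. Since $0\le\partial_t\psi\le1$, we get
$$\mathbb E\big[\hat p^\top\Psi\hat p+\langle\nabla U(q),u\rangle\big]\le\mathbb E\big[\|p\|^2+\langle v,u\rangle\big]+4,\tag{8}$$
where
$$v=\mathbb E\big[(\dot\chi/\chi)\,p-2\Omega p+2\Omega^{1/2}h_\tau\mid\tau,q\big].$$
As the mollification is removed, the gradients converge boundedly almost everywhere. The Hessians are positive semidefinite and converge almost everywhere to the Alexandrov Hessian. By dominated convergence and Fatou's lemma, (8) holds for $\psi$ itself.

Let $\bar p$ and $\Theta$ be the mean and covariance of $p$ given $(\tau,q)$. Gaussians maximize entropy for a given covariance, so
$$\|\bar p\|^2\le\|\bar p\|^2+\mathrm{tr}\,\Theta-m-\log\det\Theta\le2\,\mathrm{KL}(\rho_{\tau,q}\|\mathsf N).\tag{9}$$
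The matrix $\mathbb E[\hat p\hat p^\top\mid\tau,q]$ has determinant $\det\Theta$. Applying $x\ge1+\log x$ to the eigenvalues of its product with $\Psi$ gives
$$\mathbb E[\hat p^\top\Psi\hat p\mid\tau,q]\ge m+1+\log\det\Psi+\log\det\Theta.$$
The convexity assumption gives
$$\langle\nabla U(q),u\rangle\ge U(q)-U(y)+\tfrac12\|\Omega u\|^2.$$
Insert these two bounds and (7) into (8). The terms $U(q)-U(y)$ cancel. Using (9), $1+\log\nu(O)\ge0$, and $\langle v,u\rangle\le\frac12\|\Omega u\|^2+\frac12\|\Omega^{-1}v\|^2$, we obtain
$$\int\chi\,\mathrm{KL}(\nu_t\|\nu)\,dt\le4+2\int\chi\mathcal H\,dt+\frac12\mathbb E\|\Omega^{-1}v\|^2.$$
Finally,
$$\|\Omega^{-1}v\|\le(2+|\dot\chi|/\chi)\|\bar p\|+2\omega_0^{-1/2}\,\mathbb E[\|h_\tau\|\mid\tau,q].$$
By (9) and the bounds on $\chi$, we have $\mathbb E\|\Omega^{-1}v\|^2\le C\int\mathcal H\,dt+C\mathcal K/\omega_0$. Together with (6), this proves the theorem. ∎

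### 3.2 Proofs on Correlated Gradient Perturbation

Put $m=(J+1)d$ and $B=(B_0,\dots,B_J)$. For a fixed initial state, let $X[B,g]$ be the path $x$ that the linear system (4) produces from a prescribed force $g$. It is defined for every continuous $B$ and every $g\in L^2$.

**Lemma 12.** *There is a causal linear operator $\mathsf H:L^2([0,T];\mathbb R^d)\to L^2([0,T];\mathbb R^m)$ such that*
$$X[B,g+e]=X\Big[B+\int_0^\cdot\mathsf He,\ g\Big]$$
*for all $B,g,e$. For every $e$, every cell $I$ of level $k$, and every $v\in\mathbb R^d$,*
$$\|\mathsf He\|_{L^2}\le C\sigma\|e\|_{L^2},\qquad\|\mathsf H(v\mathbf 1_I)\|_{L^2}\le C\sigma(k+1)^{3/2}|I|\,\|v\|.$$

*Proof.* In Laplace variables, the transfer function from the force to $x$ is $-K(s)$, where $K(s)=\sum_ja_j^2(s+\omega_j)^{-2}$. The transfer function from a drift of $B_j$ to $x$ is $2a_j\sqrt{\omega_j}(s+\omega_j)^{-2}$.

Put $f_{-1}=1$, $f_J=0$, and $f_j(s)=s^2/(s+\omega_j)^2$ for $0\le j<J$. Define the $j$th block of $\mathsf H$ by the transfer function
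$$\mathsf H_j(s)=-\frac{(s+\omega_j)^2}{2a_j\sqrt{\omega_j}}\,\big(f_{j-1}(s)-f_j(s)\big)K(s).$$
This is a proper rational function with negative real poles, so it defines a causal filter. The identity for $X$ follows from $\sum_j(f_{j-1}-f_j)=1$.

Let $s$ be purely imaginary, with $|s|=\xi$. Then
$$|K|\le\frac{2\sigma^2}{\xi^2+\omega_0^2},\qquad|f_j|\le\min\Big\{1,\frac{\xi^2}{\omega_j^2}\Big\},\qquad|1-f_j|\le\frac{2\omega_j}\xi\qquad(0\le j<J).$$
Thus $|f_{j-1}-f_j|$ is always at most $2$. It is at most $5\xi^2/\omega_j^2$ if $j\ge1$, and at most $3\omega_j/\xi$ if $j<J$. Treating $\xi\le\omega_j$ and $\xi>\omega_j$ separately gives
$$|\mathsf H_j|^2\le\frac{C\sigma^2(j+1)^2}{\omega_j}\times\begin{cases}\min\{1,\omega_j^2/\xi^2\},&j<J,\\1,&j=J.\end{cases}$$
The first norm bound follows by summing over $j$.

For the second bound, note that $\|\mathbf 1_I\|^2_{L^2}=|I|$ and that the Fourier transform of $\mathbf 1_I$ is bounded by $|I|$. Plancherel's theorem gives
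$$\|\mathsf H_j\mathbf 1_I\|_{L^2}^2\le C\sigma^2(j+1)^2\min\{|I|^2,|I|/\omega_j\}.$$
For $j=J$ only the second term of the minimum is obtained directly, and it is the smaller one because $k\le J$. Finally, $\sum_j(j+1)^2\min\{1,2^{k-j}\}\le C(k+1)^3$. ∎

We take $C_2$ to be a sufficiently large multiple of $C_1$. For a cell $I$ in phase $i$ and $\|v\|\le1$, Lemma 12 and the parameter choices then give
$$\Big\|\mathsf H\Big(\frac{\beta_ic_I}{b_I}v\mathbf 1_I\Big)\Big\|_{L^2}\le\frac{CC_1}{C_2}2^{-i}\sqrt{i+1}\,\mu\le\frac\mu2.\tag{10}$$
For cells of level $J$, they also give
$$\Big\|\mathsf H\Big(\frac{\beta_i}{b'_I}v\mathbf 1_I\Big)\Big\|_{L^2}\le\frac\mu{2(J+1)^{3/2}}.\tag{11}$$

*Proof of Theorem 4.* Condition on the batch sizes and the initial state, which do not depend on the data. We may assume that the algorithm does not stop in Step 2. Write $g_S[x]$ for the force as a causal function of the path. The equation $x=X[B,g_S[x]]$ has a unique solution $\mathcal X_S(B)$, obtained by induction over the level-$J$ cells.

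Let $S'$ be a neighbor of $S$. Put $x=\mathcal X_S(B)$ and $h=\mathsf H(g_S[x]-g_{S'}[x])$. The differing record lies in at most one batch, so (10) gives $\|h\|_{L^2}\le\mu$. The process $h$ is adapted, and Lemma 12 gives
$$\mathcal X_S(B)=\mathcal X_{S'}\Big(B+\int h\Big).$$
Lemma 2 and data processing yield the RDP bound. It survives removal of the conditioning, because $\exp((\lambda-1)D_\lambda)$ is jointly convex.

At most $n/2$ records are used, each at one time and for at most two gradients. The expected number of distinct query points is at most $2\sum_I\min\{1,b_I\}$. Level $k$ of one phase contributes to this sum at most
$$\min\{2^k,\ n(k+1)^22^{-\alpha k}\}\le(k+1)^2n^{1/(1+\alpha)}.$$

By (3), the expected number of cells with $N_I>0$ or $N'_I>0$ is $O(nJ^3)$. These cells can be generated by geometric skipping within each phase and level. The state is needed only at their endpoints, at their parents' left endpoints, and at $T$. Each transition between consecutive such times costs $O(Jd)$ operations. ∎

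We turn to utility. Convolve $\mathcal R+F_{\mathcal W}$ with a smooth symmetric probability density supported in $\mathcal B(0,n^{-2/\alpha})$. Add the constant $1/n-\mathcal R(w^*)$, and call the result $\Phi$. This function is smooth and convex, has bounded Hessian, and is used only in the analysis. The continuity bounds on the gradients give
$$\|\nabla\Phi-\nabla\mathcal R-\nabla F_{\mathcal W}\|\le2/n,\qquad\Phi(w^*)\le3/n,\qquad\Phi(x)\le C(1+\|x\|^2).\tag{12}$$
Since $\|\nabla\mathcal R\|\le1$ on $\mathcal W$, convexity gives $\mathcal R(\mathrm{Proj}_{\mathcal W}x)\le\mathcal R(x)+\mathrm{dist}(x,\mathcal W)$. With Jensen's inequality, this yields
$$0\le\mathcal R(\mathrm{Proj}_{\mathcal W}x)-\mathcal R(w^*)\le\Phi(x).\tag{13}$$

The *ideal process* is (4) with the same initial law and with force $g(t)=\beta_{i(t)}\nabla\Phi(x(t))$. Denote its path law by $P^{\rm id}$. In phase $i$ it has the form (2), with
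$$\Omega=\mathrm{diag}(\omega_jI_d),\qquad U(q)=\frac12\|\Omega q\|^2+\beta_i\Phi\Big(\sum_ja_jq_j\Big).$$
Let $\pi_i$ and $P_i$ be the corresponding invariant law and stationary path law.

Under $\pi_i$, the point $x$ has density proportional to $e^{-V_i}$, where
$$V_i(x)=\beta_i\Phi(x)+\frac{\|x\|^2}{2\varsigma^2},\qquad\frac{\sigma^2}{\omega_0^2}\le\varsigma^2=\sum_j\frac{a_j^2}{\omega_j^2}\le2\sigma^2.$$
Fix $\omega_0=14C_0$. Since $\beta/n\le\sqrt D$, we have $V_i(w^*)\le CD$. Convexity gives $V_i(\frac{x+w^*}2)\le\frac12V_i(x)+\frac12V_i(w^*)$. Exponentiating and changing variables gives the first bound below, and the second follows from $\Phi\ge0$:
$$\mathbb E_{\pi_i}e^{V_i/2}\le2^de^{V_i(w^*)/2}\le e^{CD},\qquad V_i(x)\ge\max\{\beta_i\Phi(x),\,D\|x\|^2/4\}.\tag{14}$$
The same bounds hold at inverse temperature $0$, where the invariant law is the Gaussian initial law. The constants $C$ in (14) and in the next two proofs do not depend on $C_1$ or $C_2$.

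**Lemma 13.** *For every event $E$ determined by the state path on the closure of phase $i$,*
$$P^{\rm id}(E)\le e^{CD}P_i(E)^{1/C}.$$

*Proof.* Assume $P^{\rm id}(E)>0$. Let $Q=P^{\rm id}(\cdot\mid E)$ and $\kappa=\mathrm{KL}(Q\|P^{\rm id})=-\log P^{\rm id}(E)$. Within any phase $l$, the laws $P^{\rm id}$ and $P_l$ have the same transitions. For a subinterval $[t,t']$ of its closure, the chain rule therefore gives
$$\mathrm{KL}\big(Q_{[t,t']}\,\|\,(P_l)_{[t,t']}\big)\le\mathrm{KL}(Q_t\|\pi_l)+\kappa.\tag{15}$$

Let $A_l$ and $A_l'$ be the values of $\mathrm{KL}(Q_t\|\pi_l)$ at the start and at the end of phase $l$. By Theorem 3 and (15), some time in the phase has $\mathrm{KL}(Q_t\|\pi_l)\le4+(A_l+\kappa)/14$. Apply (15) from that time to the end of the phase:
$$A_l'\le4+\kappa+(A_l+\kappa)/14.$$

The next phase raises the inverse temperature by $3\beta_l$. Since $\Phi\ge0$, the normalizing constant does not increase. Hence, with expectations taken at the common endpoint of the two phases, (5) and (14) give
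$$A_{l-1}\le A'_l+3\beta_l\mathbb E_Q\Phi\le A_l'+3\,\mathbb E_QV_l\le7A'_l+CD\le A_l/2+C(\kappa+D).$$
At time $0$ we have $\beta_{T-1}\le1$. The same comparison with the Gaussian initial law, together with (5), (12) and (14), gives
$$A_{T-1}\le\kappa+\mathbb E_Q\Phi(x(0))\le C(\kappa+D).$$
By induction, $A_l\le C(\kappa+D)$ for all $l$. Since $Q(E)=1$, data processing and (15) give
$$-\log P_i(E)\le A_i+\kappa\le C(\kappa+D).$$
Rearranging proves the claim. ∎

Call a path $x$ *regular* if every cell $I$ satisfies
$$\|x(t_I)\|\le\varrho_I\qquad\text{and}\qquad\int_I\|\dot x\|\,dt\le\varrho_I|I|.$$

**Lemma 14.** *If $C_1$ is large enough, then with probability at least $1-e^{-11D}$ the ideal path is regular and $\Phi(x(T))\le CD/\beta$.*

*Proof.* Under $P_i$, the velocity $\dot x(t)=\sum_ja_jp_j(t)$ is a centered Gaussian with covariance at most $(2/D)I_d$. Thus $\mathbb E e^{D\|\dot x(t)\|^2/8}\le2^{d/2}$. By Jensen's inequality, the same bound holds with $\|\dot x(t)\|$ replaced by its average over a cell.

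Together with (14) and Markov's inequality, this shows that a cell $I$ of level $k$ in phase $i$ violates regularity with $P_i$-probability at most $e^{CD-D\varrho_I^2/8}$. By Lemma 13, its $P^{\rm id}$-probability is at most
$$\exp\big(CD-DC_1^2(i+1)(k+1)/C\big).$$
There are $2^k$ such cells for each pair $(i,k)$. For a large universal $C_1$, the sum over all $i,k\ge0$ is at most $\frac12e^{-11D}$.

Likewise, (14) and Lemma 13 in phase $0$ give $P^{\rm id}(\beta\Phi(x(T))>v)\le e^{CD-v/C}$. Take $v$ to be a large multiple of $D$. ∎

*Proof of Theorem 5.* The excess risk is always at most $2$, so we may assume $\iota\le n/5$. By (3), the algorithm stops in Step 2 with probability at most
$$2^{-n/2}\,\mathbb E2^{\sum N_I}\le2^{-n/2}e^{n/8}\le e^{-n/5}\le\gamma/8.$$
Realize each binomial variable as a sum of $n$ coins, and attach an independent sample to each coin. We analyze the process that uses the samples of the successful coins and never stops. It can be coupled to agree with Algorithm 1 outside the event above.

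**Decomposition of the force.** Put
$$\bar g(t)=\beta_{i(t)}\Big[\sum_{I\ni t}\mathbb E_z\bar\Delta_I(z)+\nabla F_{\mathcal W}(x(t_{I_t}))\Big],$$
where the path is held fixed in $\mathbb E_z$. Then
$$g=\beta_{i(t)}\nabla\Phi(x)+e_1+e_2,\qquad e_1=g-\bar g,\qquad e_2=\bar g-\beta_{i(t)}\nabla\Phi(x).$$

**The sampling error $e_1$.** Condition on $B$ and the initial state. Reveal the coins and their samples in order of $t_I$. The path on $[0,t_I]$ is determined before the coins of $I$ are revealed. Hence $\mathsf He_1$ is the final value of an $L^2$-valued martingale with one increment per coin.

By (10) and (11), the increments have norm at most $\mu$. By (3), their total conditional variance is at most
$$\frac{\mu^2}4\sum_Ib_I+\frac{\mu^2}{4(J+1)^3}\sum_Ib_I'\le n\mu^2.$$
Lemma 8 gives
$$\mathbb P\big(\|\mathsf He_1\|_{L^2}>2\mu\sqrt{n\iota}\big)\le2e^{-\iota}=\gamma/4.\tag{16}$$

**The bias $e_2$.** The value $e_2(t)$ is a deterministic function of $x|_{[0,t]}$, and it is right-continuous in $t$. On a regular path, Hölder continuity and $M+L=1$ give $\|\Delta_I(z)\|\le c_I$ for all $I$ and $z$. No clipping occurs, and the sum over levels telescopes:
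$$\bar g(t)=\beta_{i(t)}(\nabla\mathcal R+\nabla F_{\mathcal W})(x(t_{I_t})).$$
In phase $i$, regularity and $J+1\le2^J$ also give
$$\|x(t)-x(t_{I_t})\|\le C_1\sqrt{i+1}\,2^{-J/2}\le C_1\sqrt{i+1}\,n^{-3/(2\alpha)}.$$
By (12), every regular path therefore satisfies
$$\|e_2(t)\|\le\vartheta(t):=4C_1\beta_{i(t)}\sqrt{(i(t)+1)/n}.\tag{17}$$

Let $\tau=\inf\{t<T:\|e_2(t)\|>2\vartheta(t)\}$, with $\tau=T$ if this set is empty. By Lemma 12 and the choice of $C_2$,
$$\|\mathsf H(e_2\mathbf 1_{[0,\tau)})\|_{L^2}\le CC_1\sigma\beta/\sqrt n\le\mu\sqrt n.$$
Define the adapted process $h=\mathsf H(e_1+e_2\mathbf 1_{[0,\tau)})$. By (16), with probability at least $1-\gamma/4$,
$$\|h\|_{L^2}\le3\mu\sqrt{n\iota}\le3\sqrt D.$$

**Comparison with the ideal process.** Let $y$ be the position path of the ideal equation driven by $B+\int h$, with the same initial state as $x$. Let $E$ be the set of paths that fail the conclusion of Lemma 14.

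Condition on the samples, the coins and the initial state. Set $h$ to zero once its accumulated $L^2$ norm reaches $3\sqrt D$, and apply Lemmas 1 and 2 with $\lambda=2$. Removing the conditioning by Jensen's inequality gives
$$\mathbb P\big(y\in E,\ \|h\|_{L^2}\le3\sqrt D\big)\le\big(e^{9D}P^{\rm id}(E)\big)^{1/2}\le e^{-D}\le\gamma/8.$$

By Lemma 12 and causality, $x$ and $y$ both solve
$$u=X\Big[B+\int h,\ \beta_{i(\cdot)}\nabla\Phi(u)\Big]\quad\text{on }[0,\tau].$$
This Volterra equation has a Lipschitz nonlinearity, so $x=y$ on $[0,\tau]$.

Suppose that $y\notin E$ and $\tau<T$. The value $e_2(\tau)$ depends only on the path up to time $\tau$, where $x$ agrees with the regular path $y$. So (17) gives $\|e_2(\tau)\|\le\vartheta(\tau)$. Right-continuity gives $\|e_2(\tau)\|\ge2\vartheta(\tau)$, a contradiction. Hence $y\notin E$ implies $x=y$ on all of $[0,T]$.

The failure probabilities sum to at most $\gamma/2$. Outside these events, (13) gives
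$$\mathcal R(w_{\rm priv})-\mathcal R(w^*)\le\frac{CD}\beta\le\frac{C\Gamma\sqrt D}{n\mu}\le\frac C{\alpha^3}\Big(\sqrt{\frac\iota n}+\frac{\sqrt{d+\iota}}{n\mu}\Big).$$
Undoing the normalization supplies the factor $GR$.

Finally, optimizing $\lambda$ in Lemma 1 gives $(\mu^2/2+\mu\sqrt{2\log(1/\delta)},\delta)$-DP. For the stated $\mu$, the first parameter is at most $\epsilon$. ∎

### 3.3 Proofs on Pure Privacy and Unbounded Domains

*Proof of Theorem 6.* The stages use disjoint data, and $\sum_sn_s\le n$. For privacy it therefore suffices to show that $u_s$ is $\epsilon$-DP given $w_s$.

For every dataset, the density of $u_s$ vanishes outside $\mathcal B(w_s,3r_s/2)$. At a point $u$ of that ball it equals
$$\frac{1-\gamma_s}{\mathrm{vol}\,\mathcal B(0,r_s/2)}\,(p+\eta_s),\qquad p=\mathbb P\big(v_s\in\mathcal B(u,r_s/2)\big).$$
Let $p'$ be the corresponding probability for a neighboring dataset. Take $\lambda=4\log(1/\eta_s)/\epsilon\ge4/\epsilon$, so that $\lambda\mu_s^2/2=\epsilon/4$. Theorem 4, Lemma 1 and the weighted AM–GM inequality give
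$$p\le e^{\epsilon/4}(p')^{1-1/\lambda}=e^{\epsilon/2}(p')^{1-1/\lambda}\eta_s^{1/\lambda}\le e^{\epsilon/2}(p'+\eta_s/\lambda).$$
Since $e^{\epsilon/2}/\lambda\le\epsilon\le e^\epsilon-1$, we obtain $p+\eta_s\le e^\epsilon(p'+\eta_s)$. This proves privacy.

With probability at least $1-2\sum_s\gamma_s\ge1-\gamma$, every call satisfies Theorem 5 and every $u_s$ is drawn from $\mathcal B(v_s,r_s/2)$. On this event $\|w_{s+1}-v_s\|\le r_s/2$. Putting $v_0=w^*$, we see that $v_{s-1}$ is feasible in stage $s$.

We have $n_s\ge n/(4s^2)$, $\log(8/\gamma_s)\le Cs\iota$ and $\log(1/\eta_s)\le C(d+s\iota)$. Theorem 5 therefore gives
$$\mathcal R(v_s)-\mathcal R(v_{s-1})\le\frac{CGR}{\alpha^3}\,2^{-s}s^3\Big(\sqrt{\frac\iota n}+\frac{d+\iota}{n\epsilon}\Big).$$
Sum over $s$. Passing from $v_{s^*}$ to the output costs at most $GR2^{-s^*}\le CGR/n$. ∎

*Proof of Theorem 7.* For $1\le s\le\lfloor\sqrt n/2\rfloor$, put
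$$R_s=2^s,\qquad G_s=M+LR_s^\alpha,\qquad n_s=\lfloor n/(4s^2)\rfloor,\qquad\gamma_s=\gamma/(4s^2),\qquad\iota_s=\log(8/\gamma_s).$$
Call $s$ *pure* if $d+\iota_s\le\log(e/\delta)$. Using $n_s$ fresh records, compute $v_s\in\mathcal W\cap\mathcal B(0,R_s)$. Use Algorithm 2 if $s$ is pure, and the $(\epsilon,\delta)$-DP version of Algorithm 1 otherwise.

Using $n_s$ further records and independent $\theta_l\sim\mathrm{Unif}[0,1]$, form
$$\frac1{n_s}\sum_{l=1}^{n_s}\langle\nabla\ell(\theta_lv_s,z_l),v_s\rangle.$$
Given $v_s$, its mean is $\mathcal R(v_s)-\mathcal R(0)$, and each summand has absolute value at most $G_sR_s$. Add noise calibrated to sensitivity $2G_sR_s/n_s$, and call the result $Y_s$. Use the $\epsilon$-DP Laplace mechanism if $s$ is pure, and the $(\epsilon,\delta)$-DP Gaussian mechanism otherwise.

Let $E_s=C\alpha^{-3}G_sR_s\,\mathcal E(n_s,\gamma_s)$ with a large universal $C$. Add the candidate $v_0=0$, with $Y_0=E_0=0$. Return $v_{\hat s}$, where $\hat s$ minimizes $Y_s+E_s$. All data blocks are disjoint and $2\sum_sn_s\le n$, which proves the claims on privacy and gradient count.

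Apply Theorems 5 and 6, Hoeffding's inequality, and the tail bounds for the noise. With probability at least $1-2\sum_s\gamma_s\ge1-\gamma$, every computed candidate satisfies
$$\mathcal R(v_s)\le\min_{\mathcal W\cap\mathcal B(0,R_s)}\mathcal R+E_s,\qquad|Y_s-\mathcal R(v_s)+\mathcal R(0)|\le E_s.$$
On this event, for every candidate $s$, including $s=0$,
$$\mathcal R(v_{\hat s})\le\mathcal R(0)+Y_{\hat s}+E_{\hat s}\le\mathcal R(0)+Y_s+E_s\le\mathcal R(v_s)+2E_s.$$

Given $u\in\mathcal W$, take $s=\lceil\log_2R_u\rceil$. If $s\le\sqrt n/2$, then $\mathcal R(v_{\hat s})\le\mathcal R(u)+3E_s$. The claim follows from $R_s\le2R_u$ and $\mathcal E(n_s,\gamma_s)\le Cs^3\mathcal E(n,\gamma)$.

Otherwise $s^3\mathcal E(n,\gamma)\ge1/2$. In this case the claim follows from $\mathcal R(v_{\hat s})\le\mathcal R(0)\le\mathcal R(u)+M\|u\|$. ∎

## 4 Conclusion

For every positive Hölder exponent, the optimal rates of private stochastic convex optimization are attainable in one pass with at most $n$ gradients. This holds for approximate and pure privacy, and on bounded and unbounded domains. The trade-off in [24] between smoothness and the exponent of the gradient complexity therefore disappears for $\alpha>0$.

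Our argument needs the series $\Gamma$ to converge. It does not decide whether the exact rates (1) can be reached with $O(n)$ subgradients when $\alpha=0$. We also do not know the best dependence on $\alpha$, or on $\log\|u\|$ in Theorem 7.

## Appendix: Proof of Lemma 2

Put $Y=B+\int h$, and define $\tilde{\mathbb P}$ by
$$\frac{d\tilde{\mathbb P}}{d\mathbb P}=\exp\Big(-\int\langle h,dB\rangle-\frac12\|h\|_{L^2}^2\Big).$$
Novikov's condition holds, so $Y$ is a Brownian motion under $\tilde{\mathbb P}$. Moreover,
$$\tilde{\mathbb E}\Big(\frac{d\mathbb P}{d\tilde{\mathbb P}}\Big)^\lambda=\tilde{\mathbb E}\exp\Big(\lambda\int\langle h,dY\rangle-\frac{\lambda^2}2\|h\|_{L^2}^2+\frac{\lambda(\lambda-1)}2\|h\|_{L^2}^2\Big)\le e^{\lambda(\lambda-1)r^2/2}.$$
Thus $D_\lambda(\mathbb P\|\tilde{\mathbb P})\le\lambda r^2/2$. Data processing applied to $Y$ completes the proof. ∎
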